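\documentclass{article}
\usepackage[american]{babel}
\usepackage[round]{natbib}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\credo}{\texttt{CREDO}}
\newcommand{\Dtr}{D_{\mathrm{tr}}}
\newcommand{\Dcal}{D_{\mathrm{cal}}}
\newcommand{\ntr}{n_{\mathrm{tr}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\toP}{\xrightarrow{\ \P\ }}

\title{CREDO by Counting: A Short Proof of Oracle Convergence\\
for Conformalized Credal Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \credo{} method builds a prediction interval by trimming the posterior
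distributions of two conditional quantiles and calibrating the result by split
conformal prediction. Its main theorem says that, for a correct model with a
consistent posterior, the trimmed envelope approaches the oracle interval, the
conformal correction tends to zero, and conditional coverage approaches its
target. We give a shorter proof under the same hypotheses. Once the posterior
has concentrated on a fixed ball, the envelope is accurate on a whole nonrandom
set of covariates. The correction is then controlled by counting the
calibration points in two fixed sets, for which Bernoulli's law of large
numbers suffices. The distribution of the learned score is never studied. The
argument also supplies a lower bound on the correction, which the signed score
requires and the original proof omits.
\end{abstract}

\section{Introduction}

Split conformal prediction guarantees marginal coverage whether or not the
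underlying model is any good \citep{Vovk2005,Lei2018}. When the model is good,
one hopes for more: calibration should leave the model's interval almost
unchanged, and coverage should be nearly correct at each covariate value.

\citet{Cabezas2026} establish such a result for \credo{}, a method that
conformalizes the quantile envelope of a credal set derived from a posterior.
Their Theorems~3.1--3.3 are finite-sample coverage bounds, obtained from the
definition of a quantile, a union bound, and the usual conformal rank argument.
Their main result is Theorem~3.4, which identifies the large-sample limit of the
procedure. That theorem is the subject of this paper.

Most of the original proof concerns the conformal correction $\hat\tau$. This
is an order statistic of scores whose common distribution is random and changes
with the training size. The proof therefore transfers convergence from a fixed
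covariate to a random one, then to the conditional distribution function of the
score, and then to its empirical version.

These transfers can be avoided because \emph{posterior consistency does not
mention the covariate}. A single event, that the posterior sits mostly on a
small ball, controls the envelope simultaneously at all the covariates where the
model varies little over that ball. The set of such covariates does not depend
on the data, so the calibration points that fall in it can simply be counted.

\subsection{Novelty}

The theorem is due to \citet{Cabezas2026}. This paper adds the following.

\paragraph{Two counts in place of three approximations.}
We dispense with the convergence of the learned score at a random point, the
Markov bound for its conditional distribution function, and the conditional law
of large numbers for a triangular array (Steps~3(b), 3(c) and 3(d) of the
original proof). In their place we use the frequencies of two fixed sets. No
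result on conformal prediction is invoked.

\paragraph{Both signs of the correction.}
The score in the \credo{} algorithm is negative inside the envelope, so
$\hat\tau$ can be negative. The original proof shows only that
$\P(\hat\tau>\eps)\to0$ for each $\eps>0$, which suffices if the score is read
as a nonnegative distance. Our two counts bound the two tails, and so cover both
readings.

\paragraph{The role of sample splitting.}
Independence of the training and calibration samples enters only in a closing
paragraph on measurability. When that paragraph is unnecessary, the same proof
allows the two samples to overlap or coincide (Corollary~\ref{cor:reuse}).

\subsection{Relation to Other Work}

\paragraph{Oracle Limits in Conformal Inference.}
\citet{Lei2018} compare conformal bands based on residuals with oracle bands.
\citet{Sesia2020} do the same for conformalized quantile regression
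\citep{Romano2019}, assuming mean-square consistency and a lower bound on the
score density. Apart from the original proof, theirs is the argument closest to
ours. They set aside the calibration points at which the fitted quantiles are
inaccurate, bound the number of these by the Markov and Hoeffding inequalities,
and compare four empirical quantile functions. We also set points aside, but
according to a nonrandom set, which makes those estimates and comparisons
unnecessary.

\citet[Chapter~5]{Angelopoulos2024} give a general theory in which convergence
of a pretrained score yields convergence of the conformal set.
\citet{Min2026} and \citet{Isaev2026} obtain finite-sample bounds on
conditional coverage under quantitative conditions on densities or local
masses, which are not assumed here. All of these works accommodate general
learners. Our shortcut is more specific: it uses the fact that the hypotheses of
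\credo{} express consistency in a parameter space.

\paragraph{Small Balls in Consistency Proofs.}
Controlling a data-dependent function by its worst case over a fixed small ball
of parameters, and then applying the ordinary law of large numbers, is a
classical device. It goes back at least to \citet{Wald1949}; see also
\citet[Lemma~4.3]{Newey1994}. We apply it to posterior quantiles and a
conformal order statistic. From \citet{Cabezas2026} we retain the observation
that the quantiles of a concentrated posterior lie near its center, the
comparison with an oracle score, and the final continuity step. Each is proved
in full below.

\section{Methods}
\label{sec:method}

We first recall the construction. Fix $\alpha\in(0,1)$, which serves as both the
credal and the conformal level. The data are divided, without regard to their
values, into a training set $\Dtr$ of size $\ntr$ and a calibration set
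$\Dcal=\{(X_i,Y_i)\}_{i=1}^m$.

\paragraph{The trimmed envelope.}
Let $\{F_\theta(\cdot\mid x):\theta\in\Theta\}$ be a family of conditional
distribution functions, let $\pi(\cdot\mid\Dtr)$ be the posterior on $\Theta$,
and put
\[
q_L(\theta,x)=F_\theta^{-1}(\alpha/2\mid x),\qquad
q_U(\theta,x)=F_\theta^{-1}(1-\alpha/2\mid x).
\]
For a trimming level $\gamma(x)\in(0,1)$, the lower endpoint $\ell(x)$ is a
posterior $\gamma(x)/2$-quantile of $q_L(\theta,x)$, and the upper endpoint
$u(x)$ is a posterior $(1-\gamma(x)/2)$-quantile of $q_U(\theta,x)$. Here a
$p$-quantile may be any $c$ such that $(-\infty,c]$ has mass at least $p$ and
$[c,\infty)$ has mass at least $1-p$. As usual, $\ell$ and $u$ are jointly
measurable in $(\Dtr,x)$.

The level $\gamma(x)$ may depend on $\Dtr$, provided that
\begin{equation}
\label{eq:gamma}
\gamma(x)\ge\gamma_0(x)>0
\end{equation}
for a fixed measurable function $\gamma_0$. This includes every fixed trimming
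function, with $\gamma_0=\gamma$. It also includes the nearest-neighbor rule of
\citet{Cabezas2026}, whose values never fall below a constant
$\gamma_{\min}>0$.

\paragraph{Conformal calibration.}
Let $k=\lceil(m+1)(1-\alpha)\rceil$, and take $m$ large enough that $k\le m$.
With the score
\[
s(x,y)=\max\{\ell(x)-y,\ y-u(x)\},
\]
let $\hat\tau$ be the $k$-th smallest of $s(X_1,Y_1),\dots,s(X_m,Y_m)$. The
prediction set is
\[
C(x)=[\ell(x)-\hat\tau,\ u(x)+\hat\tau],
\]
understood to be empty if its endpoints cross.

\paragraph{High-level idea.}
Write $q_L^\star(x)=q_L(\theta^\star,x)$ and $q_U^\star(x)=q_U(\theta^\star,x)$
for the endpoints under the true parameter $\theta^\star$. Given $\eps>0$, the
proof runs as follows.
\begin{enumerate}
\item Take a small ball around $\theta^\star$, and keep the covariates at which
both endpoints move by at most $\eps$ over the ball. Once the posterior has
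concentrated, the envelope is $\eps$-accurate at all of them.
\item The oracle interval widened by $\eps$ covers with probability above
$1-\alpha$. Narrowed by $\eps$, it misses with probability above $\alpha$. For a
small enough ball, both inequalities survive discarding the other covariates.
Counting calibration points then gives $|\hat\tau|\le2\eps$.
\item Coverage is continuous in the endpoints.
\end{enumerate}

\section{Theory}

The hypotheses are those of \citet{Cabezas2026}: a correct model, a consistent
posterior, endpoints that are continuous in $\theta$ at $\theta^\star$, and a
true conditional distribution with no atoms or gaps near the oracle endpoints.
They are stated as Assumption~\ref{assump:oracle} in
Appendix~\ref{sec:proofs}, directly before the proof. We write $\P$ for
probability under $\theta^\star$.

\begin{theorem}[{\citealp[Theorem~3.4]{Cabezas2026}}]
\label{thm:oracle}
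Let Assumption~\ref{assump:oracle} hold, and let $\ntr,m\to\infty$ at any
relative rate. For $P_X$-almost every $x$, the construction of
Section~\ref{sec:method} has the following limits.
\begin{enumerate}
\item[(i)] \textbf{Envelope:}
$(\ell(x),u(x))\toP(q_L^\star(x),q_U^\star(x))$.
\item[(ii)] \textbf{Correction:} $\hat\tau\toP0$.
\item[(iii)] \textbf{Coverage:} for an independent test pair $(X,Y)$,
\[
\P\bigl(Y\in C(x)\mid X=x,\Dtr,\Dcal\bigr)\toP1-\alpha.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Replacing $s$ by the nonnegative distance $\max\{s,0\}$ replaces $\hat\tau$ by
$\max\{\hat\tau,0\}$. Since (iii) is deduced from (i) and (ii) alone, the
theorem holds for that score too.
\end{remark}

\begin{remark}
The original proof treats $\gamma(x)$ as a fixed positive number, so
\eqref{eq:gamma} is implicit there. Some such restriction is needed when the
level varies with the sample. In the model $Y\sim N(\theta,1)$ with a $N(0,1)$
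prior, the posterior is normal with variance $1/(\ntr+1)$. If
$\gamma/2=\Phi(-\sqrt{\ntr+1})$, where $\Phi$ is the standard normal
distribution function, then $\ell\toP q_L^\star-1$.
\end{remark}

Counting points in fixed sets does not require the calibration sample to be
independent of the envelope. The proof therefore gives the following extension
with no further work.

\begin{corollary}
\label{cor:reuse}
Suppose that (A1)--(A3) of Assumption~\ref{assump:oracle} hold, that
$(\Theta,d)$ is separable, and that $q_L(\cdot,x)$ and $q_U(\cdot,x)$ are
continuous on $\Theta$ for every $x$. Suppose also that, for every measurable
set $A$, the fraction of calibration points in $A$ converges in probability to
$\P((X,Y)\in A)$. Then (i)--(iii) hold under arbitrary dependence between
$\Dtr$ and $\Dcal$. In particular, they hold for i.i.d.\ data with
$\Dcal=\Dtr$.
\end{corollary}

\section{Final Remarks}

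The oracle behavior of \credo{} rests on one event about the posterior and two
frequencies in the calibration sample. The proof never uses Bayes' rule, so it
applies equally to an approximate posterior that satisfies the concentration
condition (A1). Like the theorem, it gives no rate of convergence.
Corollary~\ref{cor:reuse} is also purely asymptotic, and makes no claim about
finite-sample coverage when data are reused.

\appendix

\section{Proofs}
\label{sec:proofs}

\begin{assumption}[{\citealp{Cabezas2026}}]
\label{assump:oracle}
The observations are independent copies of a pair $(X,Y)$ with $X\sim P_X$ and
$Y\mid X=x\sim F_{\theta^\star}(\cdot\mid x)$. For some metric $d$ on $\Theta$:
\begin{enumerate}
\item[(A1)] $\pi\bigl(d(\theta,\theta^\star)>r\mid\Dtr\bigr)\toP0$ for each
$r>0$.
\item[(A2)] For $P_X$-almost every $x$, both $q_L(\cdot,x)$ and $q_U(\cdot,x)$
are continuous at $\theta^\star$.
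\item[(A3)] For $P_X$-almost every $x$, the function
$F_{\theta^\star}(\cdot\mid x)$ is continuous and strictly increasing near each
of $q_L^\star(x)$ and $q_U^\star(x)$.
\end{enumerate}
\end{assumption}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Fix $\eps>0$, and write
$\Delta(x)=\max\{|\ell(x)-q_L^\star(x)|,\,|u(x)-q_U^\star(x)|\}$.

\medskip
\noindent\textbf{Step 1: one ball controls the envelope.}
For $j\ge1$, let $B_j=\{\theta:d(\theta,\theta^\star)\le1/j\}$ and let $E_j$ be
the event $\{\pi(B_j^c\mid\Dtr)<1/j\}$. Define the nonrandom set
\[
G_j=\Bigl\{x:\ \gamma_0(x)\ge 2/j,\quad
|q_e(\theta,x)-q_e^\star(x)|\le\eps\ \text{ for all }\theta\in B_j,\
e\in\{L,U\}\Bigr\}.
\]
By (A1), $\P(E_j)\to1$ for each $j$. By (A2), the increasing sets $G_j$ cover
$P_X$-almost every $x$.

Suppose $E_j$ occurs and $x\in G_j$. The sets
$\{\theta:q_L(\theta,x)\le\ell(x)\}$ and $\{\theta:q_L(\theta,x)\ge\ell(x)\}$
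each have posterior mass at least $\gamma(x)/2\ge1/j$, so each meets $B_j$.
Thus $\ell(x)$ lies between two numbers within $\eps$ of $q_L^\star(x)$. The
same reasoning applies to $u(x)$, so
\begin{equation}
\label{eq:trap}
\text{on } E_j,\qquad \Delta(x)\le\eps\quad\text{for all }x\in G_j.
\end{equation}
Taking $\eps=1,\frac12,\frac13,\dots$ proves (i).

\medskip
\noindent\textbf{Step 2: two counts control the correction.}
Let $s^\star(x,y)=\max\{q_L^\star(x)-y,\ y-q_U^\star(x)\}$, so that
$|s(x,y)-s^\star(x,y)|\le\Delta(x)$. Given $X=x$, (A3) shows that
$[q_L^\star(x),q_U^\star(x)]$ has probability exactly $1-\alpha$, that widening
it strictly increases this probability, and that narrowing it strictly
decreases it. Averaging over $x$ gives
\[
\P\bigl(s^\star(X,Y)\le\eps\bigr)>1-\alpha,\qquad
\P\bigl(s^\star(X,Y)\ge-\eps\bigr)>\alpha.
\]
Assume for now that the $G_j$ are measurable. Since $P_X(G_j)\uparrow1$, we can
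fix $j$ so that
\[
A^+=\{(x,y):x\in G_j,\ s^\star(x,y)\le\eps\},\qquad
A^-=\{(x,y):x\in G_j,\ s^\star(x,y)\ge-\eps\}
\]
still have probabilities greater than $1-\alpha$ and $\alpha$, respectively.
Now $k/m\to1-\alpha$, so by the law of large numbers the following holds with
probability tending to one: $A^+$ contains at least $k$ calibration points,
$A^-$ contains at least $m-k+1$, and $E_j$ occurs. By \eqref{eq:trap}, the
points in $A^+$ then have scores $s\le2\eps$ and those in $A^-$ have scores
$s\ge-2\eps$. Hence the $k$-th smallest score satisfies
$|\hat\tau|\le2\eps$. This proves (ii).

\medskip
\noindent\textbf{Step 3: continuity gives the coverage.}
By (A3), the map $(v,w)\mapsto\P(v\le Y\le w\mid X=x)$ is continuous at
$(q_L^\star(x),q_U^\star(x))$, where it equals $1-\alpha$. The conditional
coverage is its value at $(\ell(x)-\hat\tau,\,u(x)+\hat\tau)$, which converges
in probability to that point by (i) and (ii). This proves (iii).

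\medskip
\noindent\emph{Measurability.}
If the $G_j$ are not all measurable, run Step~2 with
\[
G_j'=\bigl\{x:\ \P\bigl(E_j,\ \Delta(x)>\eps\bigr)=0\ \text{ for every }\ntr\bigr\}.
\]
These nonrandom sets are measurable by Tonelli's theorem, increase because the
$E_j$ decrease, and contain the $G_j$ by \eqref{eq:trap}. Since $X_i$ is
independent of $\Dtr$, we have $\P(E_j,\ X_i\in G_j',\ \Delta(X_i)>\eps)=0$.
So \eqref{eq:trap} holds almost surely at the calibration covariates in $G_j'$,
which is all that Step~2 uses.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reuse}]
By continuity, the condition defining $G_j$ need only be checked on a countable
dense subset of $B_j$, so $G_j$ is measurable. The only facts about the data
used in Steps~1--3 are that $\P(E_j)\to1$ and that the frequencies of $A^+$ and
$A^-$ converge to their probabilities. Both hold by hypothesis, and a union
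bound combines them whatever the dependence between the samples.
\end{proof}

\end{document}
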